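\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\X{\mathcal{X}}
\def\E{\mathcal{E}}
\def\HH{\mathcal{H}}
\def\EX{\mathbb{E}}
\def\mse{\mathrm{mse}}
\def\sgn{\mathrm{sgn}}

\title{Near-Optimal Generalisation Bounds for Noisy Networked Examples of Any Arity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In many learning problems an example is a tuple of $k$ objects, and the examples form a hypergraph because they share objects. Existing generalisation bounds value such a sample at no more than its fractional matching number $\nu^*$, and its true worth has remained undetermined. In this paper we determine it for binary classification, up to logarithmic factors, for every fixed $k$ and every hypergraph. In particular, we first define a number $\tau$ by asking how sparse a random set of objects can be and still contain an example. We then show that every class of VC dimension $d$ can be learned, under arbitrary label noise, with error at most $(1+\gamma)$ times the best in the class plus $\mathrm{poly}(\log\tau,1/\gamma)\,d/\tau$. On every hypergraph, error of order $\min\{1,d/\tau\}$ is unavoidable even without noise. Our estimates show that $\tau$ can be of order $(\nu^*)^k$, and that empirical risk minimisation can miss this gain entirely. The analysis uses sample-blocks of all shapes.
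\end{abstract}

\section{Introduction}
Many learning algorithms are trained on labels attached to several objects at once. For instance, metric learning uses pairs or triplets of images, and a recommender system uses ratings indexed by a person, a film and a cinema. One object usually occurs in many tuples, and only some tuples are labelled. The training set is then a hypergraph $G$ whose vertices carry independent features and whose edges are dependent examples. These are known as {\em networked examples} \cite{WRG,WGR}. The {\em effective sample size} of $G$ for a task is the number of independent examples that would give the same accuracy \cite[Section 3]{WGR}.

Most work on this quantity descends from Hoeffding's representation of a U-statistic as an average of sums of independent terms \cite{Hoeffding}. For the complete graph it was applied to ranking in \cite{CLV}. Cao, Guo and Ying \cite{CGY} used it to reduce the analysis of metric and similarity learning to a Rademacher average over sums of i.i.d.\ sample-blocks. For general networks, fractional colourings play the same role \cite{Janson,Usunier,Ralaivola}; see the survey \cite{ZA}. Wang, Ramon and Guo \cite{WRG,WGR} improved these bounds by weighting the examples, and obtained the i.i.d.\ guarantees with the fractional matching number $\nu^*(G)$ as sample size. For pairs, faster rates were derived on complete graphs in \cite{Papa} and on general graphs in \cite{WWLP}, where the lack of tight bounds for incomplete graphs is pointed out. The recent theory of learning in product spaces \cite{CM,HMS} concerns complete hypergraphs. However, none of these error bounds falls below the order $1/\nu^*(G)$, and they do not say whether a learner could do better.

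In this paper we show that the effective sample size for classification is a different quantity. Keep each object in position $i$ with probability $p_i$. Let $1/\tau(G)$ be the largest product $p_1\cdots p_k$ for which, with probability at least $1/2$, no example survives. For a class of VC dimension $d$ whose best error is $\E^*$, we construct a learner with error at most
$$(1+\gamma)\E^*+\Bigl({2\ln(2\tau(G))\over\gamma}\Bigr)^{C(k)}{d\over\tau(G)},$$
and we prove a lower bound of order $\min\{1,d/\tau(G)\}$ for each $G$. One always has $\tau\ge\nu^*/k$, and the gap can be large. For metric learning from the triplets that contain one of $m$ landmarks, the term $d/m$ given by matchings improves to $d/m^3$, up to logarithms.

Like \cite{CGY}, we cut the dependent sample into blocks and, in one step, bound a Rademacher average. One difference is that a matching is only one shape of block. We use blocks of all shapes, as in sparse grids \cite{Smolyak}, and remove one position of the tuple at a time by letting the test object stand in for a group of training objects. The main difficulty is that this passes through $\log\tau$ scales, so that losing a constant factor at each scale would cost a power of $\tau$.

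Section \ref{sec:model} sets up the model and defines $\tau(G)$. The upper and lower bounds are proved in Section \ref{sec:bounds}. In Section \ref{sec:exm} we estimate $\tau(G)$ for several networks and compare with earlier bounds. Section \ref{sec:conclusion} lists what remains open.

\medskip
\noindent{\bf Notation:} We write $\N_n=\{1,\ldots,n\}$. For $p\in[0,1]^k$ and $I\subseteq\N_k$, put $p_I=\prod_{i\in I}p_i$ and $|p|=p_1\cdots p_k$. The $L^2$ norm of a random variable is $\|\cdot\|$. Entropy $H$ and mutual information $I(\cdot\,;\cdot)$ use natural logarithms, and $\psi(p)=p\ln(2\mathrm{e}/p)$, which is concave and increasing on $[0,1]$. The usual measurability conditions on hypothesis classes are assumed.

\section{Networked Learning Formulation}\label{sec:model}
A {\em network of arity $k$} is a finite nonempty set $G\subseteq V_1\times\cdots\times V_k$ of edges. Each vertex $v\in V_i$ has a feature $x_v\in\X_i$ drawn from an unknown distribution $\rho_i$, independently of the other vertices. We allow two cases. In the {\em $k$-partite} case the sets $V_i$ are disjoint, which is the model of \cite{WRG}. In the {\em one-population} case $V_i$, $\X_i$ and $\rho_i$ do not depend on $i$, and each edge has $k$ distinct entries, as in metric learning.

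An edge $e=(v_1,\ldots,v_k)$ has input $x_e=(x_{v_1},\ldots,x_{v_k})$ and label $y_e\in\{0,1\}$. Given the features, the labels are drawn independently from an unknown and arbitrary conditional distribution $\rho(\cdot\,|x_e)$. The learner sees $G$, the features and the labels. It must predict the label $y$ of a test input $\xi=(\xi_1,\ldots,\xi_k)$ drawn afresh from $\rho_1\times\cdots\times\rho_k$. Its prediction $\hat y$ may be randomised, and its error is $\Pr\{\hat y\ne y\}$, taken over all sources of randomness. For a class $\HH$ of functions from $\X_1\times\cdots\times\X_k$ to $\{0,1\}$, the benchmark is
$$\E^*=\inf_{h\in\HH}\Pr\{h(\xi)\ne y\}.$$

For $p\in[0,1]^k$, form sets $U_i\subseteq V_i$ by including each $v\in V_i$ with probability $p_i$, independently over all pairs $(v,i)$. Let $\pi_G(p)$ be the probability that $U_1\times\cdots\times U_k$ contains an edge of $G$.

\begin{definition}
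The {\em thinning number} $\tau(G)$ is given by
$${1\over\tau(G)}=\max\bigl\{|p|:\ p\in[0,1]^k,\ \pi_G(p)\le1/2\bigr\}.$$
We call $G$ {\em $T$-rich} if $\pi_G(p)\ge1/2$ whenever $|p|\ge1/T$.
\end{definition}

The function $\pi_G$ is continuous and nondecreasing, and $\pi_G(p)\ge|p|$. Hence $2\le\tau(G)<\infty$, and $G$ is $T$-rich for all $T\le\tau(G)$. For $T<1$ richness is an empty condition. Taking $p_1=1$ shows that if we delete the first entry of every edge of a $T$-rich network, the resulting network of arity $k-1$ is $T$-rich.

\section{Minimax Generalisation Analysis}\label{sec:bounds}
The analysis has three parts. We first split a rich network into rich blocks. We then show that a sequence of rich blocks predicts almost as well as any short piece of advice about the labels. Finally we take the advice to be the name of a good hypothesis and apply the minimax theorem.

\subsection{Splitting the Network}
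For $T\ge1$ put
$$Q=(k+1+\log_2T)^k,\qquad c=2^{k+3}Q,\qquad\Lambda(T)=(2c)^k.$$
The next lemma is a second-moment computation with a spread distribution on edges, a device from the study of thresholds \cite{Talagrand,FKNP}.

\begin{lemma}\label{lem:split}
Let $G$ be $T$-rich with $T\ge1$, and let $\Lambda=\Lambda(T)$.
\begin{itemize}
\item[(i)] Let $r\in(0,1]^k$. Let $W_i\subseteq V_i$ be pairwise disjoint random sets such that $\Pr\{v\in W_i\}=r_i$ for $v\in V_i$ and distinct vertices are placed independently. With probability at least $1/2$, the block $G\cap\prod_iW_i$ is $(T|r|/\Lambda)$-rich.
\item[(ii)] If $G$ is $k$-partite, it has a $(T/\Lambda)$-rich subset of at most $\Lambda T$ edges.
\end{itemize}
\end{lemma}
\begin{proof}
Let $1\le S\le T$. Call $p$ {\em critical} if each $p_i$ is a power of $1/2$ and $|p|\ge2^{-k}/S$. There are at most $Q$ critical vectors. By rounding down, $S$-richness follows once $\pi(p)\ge1/2$ holds for all of them.

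Suppose $q\in(0,1]^k$ and $|q|\ge c^k/T$. Independent random sets of densities $q_i/c$ contain an edge with probability at least $1/2$. Condition on this event, pick one such edge, and call its distribution $w$. For nonempty $I\subseteq\N_k$, the $w$-probability that the entries in positions $I$ take prescribed values is at most $2q_I/c$.

Now let $U=\prod_iU_i$, where the $U_i$ are pairwise disjoint, have densities $q_i$, and distinct vertices are placed independently. One edge lies in $U$ with probability $|q|$. Two edges that agree exactly in positions $I$ both lie in $U$ with probability at most $|q|^2/q_I$; the probability is zero if they share a vertex in different positions. For independent $e,e'\sim w$ this gives
\begin{equation}\label{eq:second}
\Pr\{e,e'\in U\}\le|q|^2\bigl(1+2^{k+1}/c\bigr)=|q|^2\bigl(1+1/(4Q)\bigr).
\end{equation}

For (i), let $S=T|r|/\Lambda$, which we may assume is at least $1$. For critical $p$, obtain $U_i$ by thinning $W_i$ with density $p_i$. Then $q_i=r_ip_i$ satisfies $|q|\ge c^k/T$. By (\ref{eq:second}) and Chebyshev's inequality, $w(U)=0$ with probability at most $1/(4Q)$. By Markov's inequality, the block has $\pi(p)<1/2$ with probability at most $1/(2Q)$. A union bound over $p$ gives (i).

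For (ii), let $S=T/\Lambda\ge1$ and let $q=p$ be critical. Draw $\lceil T\rceil$ edges independently from $w$, and let $X$ count the draws that lie in $U$. Then $\EX X\ge c^k\ge4$, and (\ref{eq:second}) gives $\EX X^2\le\EX X+{5\over4}(\EX X)^2\le2(\EX X)^2$. Thus $\Pr\{X>0\}\ge1/2$, and some outcome of the draws has $\pi(p)\ge1/2$. The union of these outcomes over all critical $p$ has at most $2QT\le\Lambda T$ edges.
\end{proof}

\subsection{Removing the Advice}
In this subsection the target $Y$ is a random function on a product $\Omega=\Omega_1\times\cdots\times\Omega_k$ of finite sets, and $Z$ is a piece of advice about it. For the induction on $k$ we must allow each edge to report the value of its own function $Y_e$, which agrees with $Y$ only on average.

\begin{definition}\label{def:scheme}
Let $T,L\ge1$ and $0<\mu\le1$. A {\em $(T,\mu,L)$-scheme of arity $k$} consists of $N\ge L$ vertex-disjoint, $T$-rich, $k$-partite networks $G_1,\ldots,G_N$, one further test vertex in each part, and the following random objects:
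\begin{itemize}
\item a feature $x_v\in\Omega_i$ for each vertex $v$ in part $i$, those of the test vertices forming $\xi\in\Omega$;
\item functions $Y,Y_e:\Omega\to\{-1,0,1\}$, where $e$ ranges over all edges;
\item a finite-valued variable $Z$, and histories $D_0,\ldots,D_N$, each of which determines the previous one.
\end{itemize}
For every round $t\in\N_N$ we require the following.
\begin{itemize}
\item[(S1)] $D_t$ determines the features of $G_t$ and the labels $y_e:=Y_e(x_e)$, $e\in G_t$.
\item[(S2)] Given $Y$, $Z$, $D_{t-1}$ and $(Y_e)_{e\in G_t}$, the joint law of the features of $G_t,\ldots,G_N$ and of the test vertices is invariant under permutations of these vertices within each part.
\item[(S3)] $\EX|Y(\xi)|\le\mu$, and for $e\in G_t$,
$$\EX|Y_e(\xi)|\le\mu,\qquad\bigl\|\EX[Y_e(\xi)-Y(\xi)\,|\,Z,D_{t-1},\xi]\bigr\|^2\le\mu/L.$$
\item[(S4)] $H(Z|D_0)\le\mu T/L$.
\end{itemize}
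\end{definition}

Exchanging $e$ with the test vertices shows that $\EX y_e^2=\EX|y_e|\le\mu$. For a random variable $W$, denote the mean square error of the best prediction from $W$ by
$$\mse(W)=\bigl\|Y(\xi)-\EX[Y(\xi)\,|\,W,\xi]\bigr\|^2.$$
Our aim is to show that $\mse(D_N)$ is not much larger than $\mse(Z,D_0)$. In arity one this follows from a Rademacher average over two consecutive blocks and an energy increment argument in the style of \cite{FK}.

\begin{lemma}\label{lem:one}
Let $K\ge2$ and $L\ge K^{16}$. Every $(T,\mu,L)$-scheme of arity one satisfies $\mse(D_N)\le\mse(Z,D_0)+\mu/K$.
\end{lemma}
\begin{proof}
Suppose not. Put $f_t=\EX[Y(\xi)|D_t,\xi]$ and $f'_t=\EX[Y(\xi)|Z,D_t,\xi]$. Fix an odd $t<N$ and write $f'_{t-1}-f_{t-1}=g(Z,\xi)$, where the function $g$ is determined by $D_{t-1}$ and $|g|\le2$. The number
$$\kappa=\|g(Z,\xi)\|^2=\mse(D_{t-1})-\mse(Z,D_{t-1})$$
satisfies $\mu/K<\kappa\le\mu$, and $\EX[Y(\xi)g(Z,\xi)]=\kappa$. For $e\in G_t$, conditions (S2) and (S3) give
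$$\EX[y_e\,g(Z,x_e)]=\EX[Y_e(\xi)g(Z,\xi)]\ge\kappa-\sqrt{\kappa\mu/L}\ge\mu/(2K).$$
Let $F$ consist of $D_t$ and the features of $G_{t+1}$. Let $Z'$ be a conditionally independent copy of $Z$ given $F$. Since $F$ determines $y_e$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:train}
\EX[g(Z,x_e)g(Z',x_e)]=\bigl\|\EX[g(Z,x_e)|F]\bigr\|^2\ge\mu/(4K^2).
\end{equation}
For $e'\in G_{t+1}$ we exchange $e'$ with the test vertex, by (S2) for round $t+1$, and then enlarge the conditioning. This gives
\begin{equation}\label{eq:ghost}
\EX[g(Z,x_{e'})g(Z',x_{e'})]=\bigl\|\EX[g(Z,x_{e'})|F]\bigr\|^2\le\bigl\|\EX[g(Z,\xi)|D_{t+1},\xi]\bigr\|^2.
\end{equation}

A $T$-rich network of arity one has at least $n=\lceil T/2\rceil$ edges. Take distinct $e_1,\ldots,e_n\in G_t$ and distinct $e'_1,\ldots,e'_n\in G_{t+1}$, and set
$$\Delta_i(z)=g(Z,x_{e_i})g(z,x_{e_i})-g(Z,x_{e'_i})g(z,x_{e'_i}).$$
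For fixed $z$, exchanging $e_i$ with $e'_i$ changes only the sign of $\Delta_i(z)$, and it preserves the law given $D_0$. Also $\EX\Delta_i(Z')^2\le16\kappa\le16\mu$ and $H(Z'|D_0)=H(Z|D_0)$. By Lemma \ref{lem:rad} in the Appendix,
$${1\over n}\EX\sum_{i=1}^n\Delta_i(Z')\le\sqrt{32\mu H(Z|D_0)/n}\le8\mu/\sqrt L\le\mu/(8K^2).$$
Together with (\ref{eq:train}) and (\ref{eq:ghost}), this shows that $\|\EX[g(Z,\xi)|D_{t+1},\xi]\|^2\ge\mu/(8K^2)$. On the other hand,
$$\EX[g(Z,\xi)|D_{t+1},\xi]=(f_{t+1}-f_{t-1})-\EX[f'_{t+1}-f'_{t-1}|D_{t+1},\xi].$$
Both $(f_t)$ and $(f'_t)$ are martingales with second moments at most $\mu$. Hence the squared norms of the left-hand side add up to at most $4\mu$ over odd $t$. We obtain $\lfloor N/2\rfloor\le32K^2$, which contradicts $N\ge K^{16}$.
\end{proof}

Next we lower the arity. Write $\xi=(\xi_1,\xi')$. From one round we shall build surrogate labels for the slice $Y(\xi_1,\cdot)$. They depend on $Z$, but have little entropy given the data. For rounding purposes, we append to $D_t$ and to all later histories a vector $\theta_t=(\theta_e)_{e\in G_t}$ of independent uniform variables on $[0,1]$, independent of everything else. This affects neither (S1)--(S4) nor $\mse(D_t)$ and $\mse(Z,D_t)$.

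\begin{lemma}\label{lem:slice}
Consider round $t$ of a $(T,\mu,L)$-scheme of arity $k\ge2$. Let $\Lambda=\Lambda(T)$, let $0<\alpha\le1$, let $M\ge4/\alpha$ be an integer, and let $1\le S\le T/(\Lambda^2M^k)$. There exist an $S$-rich network $G'_t$ of arity $k-1$, on vertices of $G_t$ in parts $2,\ldots,k$, and random functions $Y'_e:\Omega_2\times\cdots\times\Omega_k\to\{-1,0,1\}$ for $e\in G'_t$, with the following properties.
\begin{itemize}
\item[(a)] The functions $Y'_e$ are determined by $Z$, $D_{t-1}$, $(Y_e)_{e\in G_t}$, $\theta_t$, $\xi_1$ and the features of the vertices of $G_t$ outside $G'_t$. The vector ${\bf y}'_t=(Y'_e(x_e))_{e\in G'_t}$ is determined by $Z$, $D_t$ and $\xi_1$.
\item[(b)] $\EX|Y'_e(\xi')|\le\mu$ and $\bigl\|\EX[Y'_e(\xi')-Y(\xi)|Z,D_{t-1},\xi]\bigr\|\le\sqrt{\mu/L}+\sqrt{\alpha\mu}$.
\item[(c)] $H({\bf y}'_t|D_t,\xi_1)\le2S\bigl(\Lambda^2M^{k+1}\mu/L+\Lambda^3\psi(2\mu/\sqrt{\alpha M})\bigr)$.
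\end{itemize}
\end{lemma}
\begin{proof}
We proceed in four steps. The random colour $j$ below is used as in pinning arguments \cite{RT}, and the averaging in Step 3 is Maurey's empirical method \cite{Pisier}.

{\bf\em Step 1}: We choose a block. By Lemma \ref{lem:split}(ii), $G_t$ has a $(T/\Lambda)$-rich subset $G$ with at most $\Lambda T$ edges. From now on only edges of $G$ are used. Colour the vertices independently and uniformly from $\N_M$, and draw $j$ uniformly from $\N_M$. Select each vertex of part $1$ and colour $j$ independently with probability
$$r=S\Lambda^2M^k/T\le1.$$
Let $G^*$ consist of the edges whose vertices all have colour $j$ and whose first vertex is selected. By Lemma \ref{lem:split}(i) with densities $(r/M,1/M,\ldots,1/M)$, the block $G^*$ is $S$-rich with probability at least $1/2$.

We call these random choices the {\em design}. The design is independent of the scheme and is held fixed in Steps 2 and 3. Let $G'_t$ be obtained from $G^*$ by deleting first entries, and identify each of its edges with one preimage in $G^*$. All vertices of $G'_t$ have colour $j$, and $G'_t$ is $S$-rich whenever $G^*$ is.

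{\bf\em Step 2}: We define the surrogate labels. Let $e\in G$ have first vertex $v$. For $i\in\N_{M+1}$ let $B_i(e)$ be the set of vertices outside $e$ whose colour is less than $i$. Let $A_i(e)$ be the list of $Z$, $D_{t-1}$, the features of $B_i(e)\cup e$, and the labels of the edges contained in $(B_i(e)\cup e)\setminus\{v\}$. Put $u_i(e)=\EX[y_e|A_i(e)]$, using versions that are defined everywhere with values in $[-1,1]$. This is a martingale in $i$, so
\begin{equation}\label{eq:increments}
\sum_{i=1}^M\delta_i(e)\le\mu,\qquad\hbox{where }\delta_i(e)=\|u_{i+1}(e)-u_i(e)\|^2.
\end{equation}
The numbers $\delta_i(e)$ do not depend on the colours of the vertices of $e$.

For $u\in[-1,1]$ let $[u]_\theta$ equal $\sgn(u)$ if $|u|>\alpha+\theta$, and $0$ otherwise. Its mean over uniform $\theta$ is $\sgn(u)(|u|-\alpha)_+$, which differs from $u$ by $\min\{|u|,\alpha\}\le\sqrt{\alpha|u|}$. For $e\in G^*$ put
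$$u_e=u_j(e),\qquad\bar y_e=[u_e]_{\theta_e}.$$
Each label in $A_j(e)$ has the form $Y_{e'}(x_{e'})$. Therefore $\bar y_e=\Phi_e(x_e)$, where the function $\Phi_e$ on $\Omega$ is determined by $Z$, $D_{t-1}$, $(Y_{e'})_{e'\in G_t}$, $\theta_e$ and the features of colour less than $j$. We define $Y'_e=\Phi_e(\xi_1,\cdot)$. No label in $A_j(e)$ involves $v$, so the entry of ${\bf y}'_t$ at $e$ is computed like $\bar y_e$, from the same labels, with $\xi_1$ in place of $x_v$. This proves (a).

Exchanging $e$ with the test vertices leaves $\Phi_e$ unchanged. By (S2) we may thus verify (b) with $(\bar y_e,x_e)$ in place of $(Y'_e(\xi'),\xi)$. We have $\EX|\bar y_e|\le\EX|u_e|\le\mu$. Since $A_j(e)$ contains $(Z,D_{t-1},x_e)$,
$$\EX[\bar y_e-Y(x_e)|Z,D_{t-1},x_e]=\EX[\bar y_e-u_e|Z,D_{t-1},x_e]+\EX[y_e-Y(x_e)|Z,D_{t-1},x_e].$$
The first term has norm at most $\sqrt{\alpha\EX|u_e|}\le\sqrt{\alpha\mu}$. The second has norm at most $\sqrt{\mu/L}$ by (S2) and (S3). This proves (b).

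{\bf\em Step 3}: We bound the entropy. Order part $1$ by increasing colour, breaking ties in a fixed way. Let $v$ be a vertex of part $1$ and colour $j$. Let $P_v$ consist of the predecessors of $v$ together with the vertices of colour at most $j$ in parts $2,\ldots,k$. Let $C_v$ be the list of $D_{t-1}$, $x_v$, the features of $P_v$, and the labels of the edges contained in $P_v$. Let $E_v$ be the set of edges through $v$ whose vertices all have colour $j$, and put ${\bf y}_v=(y_e)_{e\in E_v}$. If $v'$ of colour $j$ comes after $v$, then $C_{v'}$ determines $(C_v,{\bf y}_v)$. Telescoping the entropies $H(Z|C_v)$ gives
\begin{equation}\label{eq:chain}
\sum_vI(Z;{\bf y}_v|C_v)\le H(Z|D_0)\le\mu T/L.
\end{equation}

Now let $v$ be selected. Given $(Z,C_v)$, draw $M$ independent copies of ${\bf y}_v$ from its conditional law. Denote this collection by $\Gamma_v$, and let $\hat u_e$ be the average of its entries at $e\in E_v$. The pair $(Z,C_v)$ determines $A_j(e)$ and is determined by $A_{j+1}(e)$. Hence $\|\EX[y_e|Z,C_v]-u_e\|^2\le\delta_j(e)$, and
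$$\|\hat u_e-u_e\|^2\le\delta_j(e)+\mu/M,\qquad\EX|\hat u_e|\le\mu.$$
The roundings $[u]_\theta$ and $[\hat u]_\theta$ differ with probability at most $|u-\hat u|$, and they coincide if $|u|,|\hat u|\le\alpha$. The event $\max\{|u_e|,|\hat u_e|\}>\alpha$ has probability at most $2\mu/\alpha$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:mismatch}
\varepsilon_e:=\Pr\{\bar y_e\ne[\hat u_e]_{\theta_e}\}\le\sqrt{(2\mu/\alpha)(\delta_j(e)+\mu/M)}.
\end{equation}
The vector $\bar{\bf y}_v=(\bar y_e)_{e\in E_v}$ is a function of $(Z,C_v,\theta_t)$. Parts (i) and (ii) of Lemma \ref{lem:info} therefore give
$$H(\bar{\bf y}_v|C_v,\theta_t)\le I(Z;\Gamma_v|C_v)+H(\bar{\bf y}_v|\Gamma_v,\theta_t)\le M\,I(Z;{\bf y}_v|C_v)+\sum_{e\in E_v}\psi(\varepsilon_e).$$
Exchange $v$ with the first test vertex, which preserves the law by (S2). This turns $(C_v,\theta_t)$ into a function of $(D_t,\xi_1)$. It turns $\bar{\bf y}_v$ into a vector containing all entries of ${\bf y}'_t$ that come from $v$. By subadditivity of entropy,
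\begin{equation}\label{eq:cost}
H({\bf y}'_t|D_t,\xi_1)\le M\sum_{v\ {\rm selected}}I(Z;{\bf y}_v|C_v)+\sum_{e\in G^*}\psi(\varepsilon_e).
\end{equation}

{\bf\em Step 4}: We average over the design. The terms of (\ref{eq:chain}) do not depend on the selection, so the first term in (\ref{eq:cost}) has mean at most $rM\mu T/L=S\Lambda^2M^{k+1}\mu/L$. The event $e\in G^*$ has probability $rM^{-k}$, and it is independent of $j$ and of the colours outside $e$. Given this event, $\delta_j(e)$ has mean at most $\mu/M$ by (\ref{eq:increments}). By (\ref{eq:mismatch}) and Jensen's inequality, the second term in (\ref{eq:cost}) has mean at most
$$\Lambda T\,rM^{-k}\,\psi(2\mu/\sqrt{\alpha M})=S\Lambda^3\psi(2\mu/\sqrt{\alpha M}).$$
Since $G^*$ is $S$-rich with probability at least $1/2$, some design makes it $S$-rich while the right-hand side of (\ref{eq:cost}) is at most twice its mean. Fixing that design gives (c).
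\end{proof}

We can now remove the advice in any arity. The surrogate labels of one stage serve as the advice for the next, and the entropy bound is halved each time.

\begin{proposition}\label{prop:advice}
For each $k$ there is a positive integer $c_k$ with the following property. Let $K\ge\max\{2,\ln(2T),\ln(1/\mu)\}$ be an integer and let $L=K^{c_k}$. Then every $(T,\mu,L)$-scheme of arity $k$ satisfies
$$\mse(D_N)\le\mse(Z,D_0)+\mu/K.$$
\end{proposition}
\begin{proof}
Lemma \ref{lem:one} gives $c_1=16$. For $k\ge2$ put $\Lambda=\Lambda(T)$ and
$$K'=4K^2,\quad L'=(K')^{c_{k-1}},\quad\alpha={1\over4L'},\quad s=\lceil24K\Lambda^3L'^2\rceil^2,\quad M=16L's^2.$$
Each of $\Lambda,L',s,M$ is at most a power of $K$ whose exponent depends only on $k$. We can therefore choose $c_k$ so that $L\ge8\Lambda^2M^{k+1}L'^2$. We have $2\mu/\sqrt{\alpha M}=\mu/s$ and
$$\psi(\mu/s)\le{\mu\over s}(2K+\sqrt s)\le{3K\mu\over\sqrt s}\le{\mu\over8\Lambda^3L'^2}.$$
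With these choices, the second bound in Lemma \ref{lem:slice}(b) is at most $\sqrt{\mu/L'}$, and the bound in (c) is at most $\mu S/(2L'^2)$.

Let $S_i=2^{1-i}T/(\Lambda^2M^k)$, and let $J\ge0$ be the number of indices $i\ge1$ with $S_i\ge1$. Then $J\le2K$ and $JL'\le N$. Put $t_i=iL'$. For $i\in\N_J$, stage $i$ consists of the rounds $t_{i-1}<t\le t_i$. Apply Lemma \ref{lem:slice} with $S=S_i$ to each of them, and let $Z_i$ be the list of the resulting vectors ${\bf y}'_t$. Put $Z_0=Z$. Each $Z_i$ is determined by $(Z,D_{t_i},\xi_1)$, and
\begin{equation}\label{eq:halving}
H(Z_i|D_{t_i},\xi_1)\le\mu S_{i+1}/L',\qquad0\le i\le J.
\end{equation}
For $i=0$ this follows from (S4). For $i\ge1$ it follows by adding (c) over the $L'$ rounds of the stage.

We claim that stage $i$ forms an $(S_i,\mu,L')$-scheme of arity $k-1$. Its networks are the $G'_t$, its functions are $Y(\xi_1,\cdot)$ and the $Y'_e$, its test input is $\xi'$, and its advice is $Z_{i-1}$. Its histories are
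$$D'_t=\bigl(D_t,\ \xi_1,\ ({\bf y}'_l)_{t_{i-1}<l\le t}\bigr),\qquad t_{i-1}\le t\le t_i.$$
Condition (S1) is clear, and (S4) is (\ref{eq:halving}). For a round $t$ of the stage, $(Z_{i-1},D'_{t-1})$ is determined by $(Z,D_{t-1},\xi_1)$. Hence (S3) follows from (b), because conditional expectation is a contraction. By (a), everything on which the new (S2) conditions is determined by the variables in the old (S2), by $\theta_t$, and by features of vertices that the new permutations do not move. So (S2) is inherited, and the claim holds.

The induction hypothesis, used with $K'$, now gives
$$\mse(Z_i,D_{t_i})\le\mse(Z_{i-1},D_{t_{i-1}})+\mu/K',\qquad i\in\N_J.$$
Since $S_{J+1}<1$, inequality (\ref{eq:halving}) and Lemma \ref{lem:info}(iii) give $\mse(D_{t_J})\le\mse(Z_J,D_{t_J})+2\mu/L'$. Adding these estimates, we conclude that
$$\mse(D_N)\le\mse(Z,D_0)+2K\mu/K'+2\mu/L'\le\mse(Z,D_0)+\mu/K.$$
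\end{proof}

\subsection{Generalisation Bounds}
We return to the model of Section \ref{sec:model}. The passage to finite sets uses the permutation argument of \cite{HLW}, and bounding a Bayes error by information gain goes back to \cite{HKS}.

\begin{theorem}\label{thm:main}
For each $k$ there is a constant $C(k)$ such that the following holds. Let $G$ be a network of arity $k$ with $\tau=\tau(G)$, let $\HH$ have VC dimension at most $d$, where $d\ge1$, and let $0<\gamma\le1$. There is a learner such that, for all feature distributions and all conditional label distributions,
\begin{equation}\label{eq:main}
\Pr\{\hat y\ne y\}\le(1+\gamma)\E^*+\Bigl({2\ln(2\tau)\over\gamma}\Bigr)^{C(k)}{d\over\tau}.
\end{equation}
\end{theorem}
\begin{proof}
Put $K=\lceil\max\{64/\gamma^2,\ln(2\tau)\}\rceil$ and
$$L=K^{c_k},\qquad N=K^2L,\qquad T={\tau\over\Lambda(\tau)(2kN)^k},\qquad\eta=4d\ln(2\tau).$$
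It suffices to obtain the error $(1+\gamma)(\E^*+1/\tau)+L\eta/T$. This is trivial if $T<1$, so let $T\ge1$.

{\bf\em Step 1}: We reduce the problem to a finite game. Give each vertex an independent uniform mark $(t,i)\in\N_{2N}\times\N_k$. Let block $t$ consist of the edges whose $i$-th entry has mark $(t,i)$ for every $i$. By Lemma \ref{lem:split}(i), each block is $T$-rich with probability at least $1/2$. Hence some marking gives $N$ such blocks $G_1,\ldots,G_N$. They are vertex-disjoint and their union is $k$-partite. The learner uses only these blocks.

Add the $i$-th test object to the $i$-th part of this union, and let $\Omega_i$ be a set of names of the same size. The learner assigns the names by a uniformly random bijection in each part. For the analysis, draw conditionally independent labels for all tuples that do not have one yet. This defines a label array $Y^\circ:\Omega\to\{0,1\}$ indexed by names. The features and labels are exchangeable within each part. Consequently, given $Y^\circ$ and the feature attached to each name, the bijections are still uniform and independent.

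The learner knows the feature of every name, and so knows the restriction of $\HH$ to $\Omega$. Let ${\rm dist}$ be the normalised Hamming distance on $\{0,1\}^\Omega$. By Lemma \ref{lem:haussler}, this restriction has a $(1/\tau)$-cover $\mathcal N$ with $\ln|\mathcal N|\le\eta$, which we fix as a function of the restriction alone. A fixed $h\in\HH$ has expected distance $\Pr\{h(\xi)\ne y\}$ from $Y^\circ$. Therefore
\begin{equation}\label{eq:cover}
\EX\min_{h\in\mathcal N}{\rm dist}(h,Y^\circ)\le\E^*+1/\tau.
\end{equation}

For given $\mathcal N$, consider the following finite game. An adversary picks $Y^\circ$. The learner picks a rule that maps the bijections and the labels on the blocks to a prediction. The learner pays its probability of error under uniform bijections, minus $(1+\gamma)\min_{h\in\mathcal N}{\rm dist}(h,Y^\circ)$. By (\ref{eq:cover}), an optimal mixed strategy is the required learner if the value of the game is at most $L\eta/T$. By von Neumann's minimax theorem, it suffices to achieve this payoff against each fixed distribution of $Y^\circ$.

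{\bf\em Step 2}: Fix such a distribution, and from now on regard the names as the features. Let $Z\in\mathcal N$ be nearest to $Y^\circ$ and put $\varepsilon=\EX\,{\rm dist}(Z,Y^\circ)$. Then $H(Z)\le\eta$. Let $D_t$ list the names and labels on $G_1,\ldots,G_t$. For $0\le i\le K^2$, let $\mu_i$ be the error of the Bayes classifier $b_i(\xi)$ based on $D_{iL}$. We must show that some $\mu_i$ is at most $(1+\gamma)\varepsilon+L\eta/T$. Assume instead that
\begin{equation}\label{eq:contrary}
\mu_i>\max\{(1+\gamma)\varepsilon,\ L\eta/T\}\qquad\hbox{for all }0\le i\le K^2.
\end{equation}
In particular $\mu_i>1/\tau$, so that $\ln(1/\mu_i)\le K$.

Let $m_i=\mse(D_{iL})$, computed for the target $Y^\circ$. Since $Y^\circ$ is binary, $\mu_i/2\le m_i\le\mu_i$. For $i<K^2$, the rounds $iL+1,\ldots,(i+1)L$ form a $(T,\mu_i,L)$-scheme with initial history $D_{iL}$ and $Y_e=Y=Y^\circ-b_i$. Indeed, (S2) holds because the unused names are uniformly arranged, (S3) holds because $\EX|Y(\xi)|=\mu_i$, and (S4) follows from (\ref{eq:contrary}). Subtracting $b_i$ does not change the mean square errors in this scheme. Proposition \ref{prop:advice} gives
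\begin{equation}\label{eq:phase}
m_{i+1}\le\mse(Z,D_{iL})+\mu_i/K.
\end{equation}

{\bf\em Step 3}: Let $f$ and $f'$ be the conditional means of $Y^\circ(\xi)$ given $(D_{iL},\xi)$ and $(Z,D_{iL},\xi)$, respectively. The Bayes classifier $b'_i$ based on $f'$ has error at most $\varepsilon\le\mu_i$, so it differs from $b_i$ with probability at most $2\mu_i$. Where they differ, $|2f'-1|\le2|f'-f|$. By (\ref{eq:contrary}),
$${\gamma\mu_i\over2}\le\mu_i-\varepsilon\le\EX\bigl[|2f'-1|\,{\bf 1}\{b_i\ne b'_i\}\bigr]\le2\|f'-f\|\sqrt{2\mu_i}.$$
Thus $m_i-\mse(Z,D_{iL})=\|f'-f\|^2\ge\gamma^2\mu_i/32\ge2\mu_i/K$. Combined with (\ref{eq:phase}), this yields $m_{i+1}\le m_i-\mu_i/K\le(1-1/K)m_i$. It follows that $\mu_{K^2}\le2m_{K^2}\le2\mathrm{e}^{-K}\le1/\tau$, which is a contradiction.
\end{proof}

The dependence on $d$ and $G$ in (\ref{eq:main}) is optimal for every network, up to the logarithms.

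\begin{theorem}\label{thm:lower}
Let $G$ be a network of arity $k$ and let $d\ge1$ be an integer. There are feature distributions and a class $\HH$ of VC dimension at most $d$ such that, for every learner, the noiseless labels given by some $h\in\HH$ lead to
$$\Pr\{\hat y\ne y\}\ge{1\over4}\min\Bigl\{{d\over\tau(G)},\ 2^{-k}\Bigr\}.$$
\end{theorem}
\begin{proof}
Let $p$ attain the maximum defining $\tau=\tau(G)$, and put $n_i=\lfloor1/p_i\rfloor\ge1/(2p_i)$. Let each feature have $k$ independent coordinates. The $i$-th takes each value in $\N_{n_i}$ with probability $p_i$, and is $0$ otherwise. The {\em type} of a tuple lists the $i$-th coordinate of its $i$-th entry, for $i\in\N_k$. There are $\prod_in_i\ge2^{-k}\tau$ types with no zero, each of probability $1/\tau$. Choose $s=\min\{d,\prod_in_i\}$ of them. Let $\HH$ consist of all binary functions of the type that vanish outside the chosen ones. Its VC dimension is $s$.

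A chosen type occurs on an edge of $G$ with probability $\pi_G(p)\le1/2$. If $h$ is uniform in $\HH$, its value on a chosen type that does not occur is a fair coin given the sample. The error averaged over $h$ is therefore at least $s/(4\tau)$.
\end{proof}

\section{Estimation of $\tau(G)$ and Discussion}\label{sec:exm}
Theorems \ref{thm:main} and \ref{thm:lower} reduce the study of a network to the estimation of $\tau(G)$. Let $\nu$ be the largest number of vertex-disjoint edges, so that $\nu^*/k\le\nu\le\nu^*$. For every network,
\begin{equation}\label{eq:compare}
\nu\le\tau(G)\le\min\bigl\{2|G|,\ (2k^2\nu)^k\bigr\}.
\end{equation}
The first two bounds follow from $1-\mathrm{e}^{-\nu|p|}\le\pi_G(p)\le|G|\,|p|$. For the last, take $p_i=1/(2k^2\nu)$ and note that the $k\nu$ vertices of a maximum matching meet every edge. In particular, $n$ independent examples have $n\le\tau\le2n$. Thus $G$ is worth $\tau(G)$ independent examples, up to logarithmic factors.

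\begin{example}[Complete network]
If $|V_i|=n$ for each $i$ and all tuples are labelled, then $\lfloor n/k\rfloor\le\tau(G)\le2n$.
\end{example}
\begin{proof}
The lower bound follows from (\ref{eq:compare}). For the upper bound take $p=(1/(2n),1,\ldots,1)$.
\end{proof}

For complete data, the $\lfloor n/2\rfloor$ blocks of \cite{CGY} therefore have the right order. The next network is at the other extreme.

\begin{example}[Hubs]\label{exm:hub}
Let $k\ge2$. Let each part of a $k$-partite network contain $m$ hubs. Each hub lies in $m^{k-1}$ edges, whose other vertices are not hubs and lie in no further edge. Then $\nu^*=km$ and $|G|=km^k$, while
$$(m/2)^k\le\tau(G)\le2km^k.$$
\end{example}
\begin{proof}
The hubs meet every edge, and one edge from each hub forms a matching. Hence $\nu^*=km$. The upper bound follows from (\ref{eq:compare}). If $|p|\ge(2/m)^k$, then $p_i\ge2/m$ for some $i$. The hubs of part $i$ yield surviving edges independently, each with probability at least
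$$p_i\bigl(1-\mathrm{e}^{-m^{k-1}|p|/p_i}\bigr)\ge(1-1/\mathrm{e})\min\{p_i,\ m^{k-1}|p|\}\ge1/m.$$
Hence $\pi_G(p)\ge1-1/\mathrm{e}>1/2$.
\end{proof}

Here every example involves one of only $km$ objects. Nevertheless the network is, up to logarithms, as useful as an independent sample of the same size.

\begin{example}[Metric learning with landmarks]\label{exm:landmark}
Consider one population of $n\ge m^3$ objects in $\R^q$, of which $m\ge3$ are landmarks. Suppose that every ordered triplet containing a landmark is labelled. For symmetric $A$ put $d_A(x,x')=(x-x')^\top A(x-x')$, and let $\HH$ consist of the comparisons ${\bf 1}\{d_A(x,x')\le d_A(x,x'')\}$. Then $\nu^*\le m$, and for an absolute constant $C$ some learner satisfies
$$\Pr\{\hat y\ne y\}\le(1+\gamma)\E^*+\Bigl({2\ln m\over\gamma}\Bigr)^{C}{q^2\over m^3}.$$
\end{example}
\begin{proof}
The landmarks meet every edge, so $\nu^*\le m$. The network contains a copy of Example \ref{exm:hub} with $k=3$ and $\lfloor m/3\rfloor$ hubs in each part. The comparisons are homogeneous halfspaces in $A$, so $d\le q(q+1)/2$. It remains to apply Theorem \ref{thm:main} to that copy.
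\end{proof}

For fixed $k$ and $\gamma$, and ignoring logarithms, the terms added to $(1+\gamma)\E^*$ compare as follows.
\begin{itemize}
\item {\bf Complete network}: $d/n$ from matchings, and $d/n$ from Theorem \ref{thm:main}.
\item {\bf Hubs}: $d/m$ from matchings, and $d/m^k$ from Theorem \ref{thm:main}.
\item {\bf Landmark triplets}: $q^2/m$ from matchings, and $q^2/m^3$ from Theorem \ref{thm:main}.
\end{itemize}

Two remarks are in order. Firstly, the positions of the landmarks matter. If the first entry of every triplet is a landmark, then $p=(1/(2m),1,1)$ shows that $\tau\le2m$, however many triplets are labelled.

Secondly, Theorem \ref{thm:main} cannot follow from a bound valid for all empirical risk minimisers, whatever the weights. In Example \ref{exm:hub}, let the features be uniform on $\N_{2m}$. Let $\HH$ consist of the indicators of boxes $S_1\times\cdots\times S_k$ with $S_i\subseteq\N_{2m}$, so that $d\le2km$, and let all labels be $0$. Take $S_i$ to be the set of values not carried by a hub of part $i$. This box fits every training label and has error at least $2^{-k}$. The learner of Theorem \ref{thm:main} has error of order at most $m^{1-k}$, up to logarithms.

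\section{Conclusion and Discussion}\label{sec:conclusion}
We have identified the thinning number as the effective sample size of networked examples for binary classification, up to logarithmic factors. The result covers every network of fixed arity, is linear in the VC dimension, and tolerates arbitrary label noise at the price of a factor $1+\gamma$ on the best error. Several questions are left open.

Firstly, our exponent $C(k)$ grows quickly with $k$, and we have not tried to optimise it. We do not know whether any logarithm is needed in the noiseless case.

Secondly, Theorem \ref{thm:lower} does not address the dependence on $\gamma$. Our bounds therefore do not give the exact rate of the excess error $\Pr\{\hat y\ne y\}-\E^*$ when $\E^*$ is large.

Finally, the learner solves a game of exponential size and need not output a member of $\HH$. An efficient algorithm with the guarantee of Example \ref{exm:landmark} would be of practical interest.

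\section*{Appendix}
Here we collect the standard tools used above.

\begin{lemma}\label{lem:info}
Let $Z$ be finite-valued and let $D$ be any random variable.
\begin{itemize}
\item[(i)] If $W_1,\ldots,W_M$ are finite-valued and conditionally i.i.d.\ given $(Z,D)$, then $I(Z;W_1,\ldots,W_M|D)\le M\,I(Z;W_1|D)$.
\item[(ii)] If $W,W'\in\{-1,0,1\}$ differ with probability $p$, then $H(W|W')\le\psi(p)$.
\item[(iii)] If $W\in\{-1,0,1\}$, then $\|\EX[W|Z,D]-\EX[W|D]\|^2\le2H(Z|D)$.
\end{itemize}
\end{lemma}

Part (i) follows from subadditivity of entropy and part (ii) from Fano's inequality. Part (iii) follows from Pinsker's inequality and $I(W;Z|D)\le H(Z|D)$. See \cite{CT} for these inequalities.

The next lemma bounds a Rademacher average at a data-dependent index. Bounds of this kind are familiar in information-theoretic generalisation analysis \cite{SZ}, and we include the short proof.

\begin{lemma}\label{lem:rad}
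Let $Z'$ take values in a finite set, and let $\Delta_i(z)$ be bounded random variables, for $i\in\N_n$ and $z$ in that set. Suppose that for each $z$ the conditional law of $(\Delta_i(z))_{i\in\N_n}$ given $D$ is invariant under changing the sign of any coordinate. Then
$$\EX\sum_i\Delta_i(Z')\le\Bigl(2H(Z'|D)\ \EX\sum_i\Delta_i(Z')^2\Bigr)^{1/2}.$$
\end{lemma}
\begin{proof}
For $\lambda>0$ let $X(z)=\lambda\sum_i\Delta_i(z)-{\lambda^2\over2}\sum_i\Delta_i(z)^2$. Inserting independent Rademacher signs and using $\cosh u\le\mathrm{e}^{u^2/2}$ gives $\EX[\mathrm{e}^{X(z)}|D]\le1$. With $q(z)=\Pr\{Z'=z|D\}$ we get
$$\EX\bigl[q(Z')\mathrm{e}^{X(Z')}\bigr]\le\EX\sum_zq(z)\mathrm{e}^{X(z)}\le1.$$
Jensen's inequality gives $\EX X(Z')\le H(Z'|D)$. The claim follows by optimising over $\lambda$.
\end{proof}

We also use Haussler's covering bound \cite{Haussler}.

\begin{lemma}\label{lem:haussler}
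Let $\Omega$ be finite and $0<\epsilon\le1$. A subset of $\{0,1\}^\Omega$ of VC dimension at most $d$ has an $\epsilon$-cover in normalised Hamming distance with at most $\mathrm{e}(d+1)(2\mathrm{e}/\epsilon)^d$ elements.
\end{lemma}

\end{document}
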